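\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\Min}{\ensuremath{\mathsf{Min}}}
\newcommand{\Max}{\ensuremath{\mathsf{Max}}}
\newcommand{\G}{\mathcal G}
\newcommand{\F}{\mathcal F}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\wt}{\mathsf{wt}}
\newcommand{\dVal}{\mathsf{dVal}}
\newcommand{\lVal}{\underline{\mathsf{Val}}}
\newcommand{\uVal}{\overline{\mathsf{Val}}}
\newcommand{\lsd}{\underline{\mathsf{sdVal}}}
\newcommand{\usd}{\overline{\mathsf{sdVal}}}
\newcommand{\Bor}{\mathsf{Bor}}
\newcommand{\Uni}{\mathsf{Uni}}
\newcommand{\Sw}{\mathsf{Swap}}
\newcommand{\Turn}{\mathsf{Turn}}
\newcommand{\att}{\sigma_{\mathrm{att}}}
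\newcommand{\bS}{\boldsymbol{\Sigma}}
\DeclareMathOperator*{\opt}{opt}

\title{Measurable Strategies in Weighted Timed Games:\\
Determinacy with Two Clocks,\\ Independence from ZFC with Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a weighted timed game, player \Min{} tries to reach a target location of a timed automaton at the least cumulated weight, against an opponent \Max. Monmege, Parreaux and Reynier introduced stochastic strategies for these games, which have to be measurable. They proved that divergent games have a stochastic value, equal to the classical one, and left the general case open. We settle it in their model, where clocks are bounded and weights may have both signs. With one or two clocks, both players have almost optimal deterministic Borel strategies, so the stochastic value exists and is the classical one. With three clocks and weights in $\{-1,0,1\}$, we construct a game whose lower and upper values under Borel strategies are $0$ and $1$. Under universally measurable strategies, this game has a value if and only if all $\bS^1_2$ sets of reals are Lebesgue measurable, which is independent of ZFC. The statement that all weighted timed games have a value under such strategies is equiconsistent with the existence of an inaccessible cardinal. Finally, if $V=L$, there is a three-clock game in which one random delay lets \Max{} guarantee strictly more than any deterministic strategy.
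\end{abstract}

\section{Introduction}

Games on timed automata~\cite{AD94} are a standard setting for the synthesis of real-time controllers. In a \emph{weighted timed game} (WTG)~\cite{ABM04,BCFL04}, transitions have a cost and locations have a cost per time unit. The controller \Min{} must reach a target and wants to pay as little as possible. The environment \Max{} has the opposite goal. When arbitrary deterministic strategies are allowed, these games are determined~\cite{BGH15}: the result does not depend on which player announces a strategy first. This defines the \emph{deterministic value}.

With weights of both signs, \Min{} needs memory to approach this value. Monmege, Parreaux and Reynier~\cite{MPR25} proposed to replace the memory by random choices. Delays are real numbers, so the expected weight only makes sense if strategies depend measurably on past delays. Stochastic strategies are therefore not a mere extension of the deterministic ones, and the classical determinacy proof says nothing about them. It is shown in~\cite{MPR25} that the stochastic value exists, and equals the deterministic value, in divergent WTGs and in games without clocks. For general WTGs, the question is reduced there to the determinacy of measurable \emph{deterministic} strategies, which is left open~\cite[Sections~3.2 and~4]{MPR25}. Any comparison between memory and randomisation in general WTGs depends on the answer, and this article provides it.

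An informal example shows what can go wrong. Let $R$ be a Borel relation on real numbers whose projection $A=\{a\mid\exists b\ R(a,b)\}$ is not Borel. \Max{} picks $a$, and \Min{} declares whether $a\in A$. If he says yes, he must exhibit a witness $b$. If he says no, \Max{} may refute him by exhibiting one. \Min{} wins by telling the truth. However, if he commits to a Borel strategy, even a randomised one, there is some $a\in A$ for which he almost surely gives no witness, and \Max{} picks it. If \Max{} commits to a Borel strategy, \Min{} looks at whether that strategy has a chance of finding a witness. If so he uses this witness himself, and otherwise he says no. Thus, whoever commits first loses.

A WTG is a finite object with integer labels, and it is not clear that it can hide such a game. We show that this depends exactly on the number of clocks. All results are for the model of~\cite{MPR25}, which has bounded clocks and no urgent locations.
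\begin{enumerate}
\item With one or two clocks and arbitrary weights, both players have almost optimal deterministic Borel strategies. Hence the stochastic value exists and equals the deterministic value (Theorem~\ref{thm:two}).
\item With three clocks, there are games whose lower and upper values under Borel strategies are $0$ and $1$. For one of them, the existence of a value under universally measurable strategies is independent of ZFC, provided that ZFC is consistent (Theorem~\ref{thm:three} and Corollary~\ref{cor:indep}).
\item The determinacy of all WTGs under universally measurable strategies is equiconsistent with the existence of an inaccessible cardinal. So is the determinacy of one particular three-clock game (Theorem~\ref{thm:strength}).
\item Under the axiom of constructibility $V=L$, there is a three-clock game with deterministic value $0$ and universally measurable stochastic value $1$ (Theorem~\ref{thm:useful}). In this game, randomisation is stronger for \Max{} than any amount of memory.
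\end{enumerate}
The article~\cite{MPR25} asks for Lebesgue measurability. We explain in Section~\ref{sec:meas} why this has to be strengthened for stochastic strategies. For deterministic strategies it can be kept as it is, and the question in that form is independent of ZFC too (Proposition~\ref{prop:lebesgue}).

\paragraph{Related work}
Optimal reachability in WTGs is undecidable~\cite{BBR05,BJM15}, already with two clocks~\cite{GOVW}, and the value cannot be approximated in general~\cite{GO24}. These results are about computing a value that is known to exist. The frontier that we find for its existence is different, since two-clock games are on the positive side. Value iteration is known to converge in one-clock games~\cite{MPR22} and in time-bounded games~\cite{VO26}, where value functions have good continuity properties. With two clocks it can converge to a wrong limit~\cite[Example~15]{VO26}. We therefore iterate transfinitely, as is done for hybrid games~\cite{Pla15}, and prove that the iteration stops at a countable ordinal.

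Our gadgets build on those of the undecidability proofs: one player proposes a delay, and the other may check it through the weights. The idea of repeating the check in a loop that restores the clocks, so as to amplify an error, also comes from this literature~\cite{GJKT16,GO24}.

For games given by general Borel data, it is known that set theory affects the measurability of values and of optimal choices; see Maitra, Purves and Sudderth~\cite{MPS90}, Prikry and Sudderth~\cite{PS16}, and Levy~\cite{Levy25}. For finitely presented games, Finkel~\cite{Fin13} showed that the determinacy of Gale--Stewart games with context-free winning conditions is not provable in ZFC. There the difficulty lies in the winning condition. Here the objective is weighted reachability, and the difficulty comes only from measurability.

\paragraph{Outline}
Section~\ref{sec:wtg} recalls the model. Section~\ref{sec:meas} defines the measurable values and gives a criterion for them to coincide with the deterministic value. Section~\ref{sec:two} treats two clocks and Section~\ref{sec:three} three clocks. Section~\ref{sec:strength} computes the consistency strength of determinacy, and Section~\ref{sec:L} contains the results under $V=L$.

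\section{Weighted timed games}\label{sec:wtg}

We fix a finite non-empty set of clocks. A \emph{valuation} $\nu$ gives each clock a value in $\R_{\ge0}$. We write $\nu+t$ for the valuation after a delay $t$, and $\nu[Y:=0]$ for the valuation after resetting the clocks in $Y$. A \emph{guard} is a conjunction of constraints $x\bowtie c$, where $c\in\N$ and ${\bowtie}\in\{<,\le,=,\ge,>\}$.

\begin{defi}
A WTG $\G$ consists of a finite set of locations, partitioned into those of \Min, those of \Max{} and the targets, a finite set of transitions $\delta=(\ell,g,Y,\ell')$, and a function $\wt$ that gives an integer weight to every location and transition. Here $\ell$ is not a target, $g$ is a guard and $Y$ is a set of clocks.
\end{defi}

A \emph{configuration} is a pair $(\ell,\nu)$. For $\delta=(\ell,g,Y,\ell')$, let $I(\nu,\delta)$ be the interval $\{t\ge0\mid\nu+t\models g\}$, and call $\delta$ \emph{enabled} if it is non-empty. In $(\ell,\nu)$, the owner of $\ell$ chooses a \emph{move} $(\delta,t)$ with $t\in I(\nu,\delta)$. This move has weight $t\,\wt(\ell)+\wt(\delta)$ and leads to $(\ell',(\nu+t)[Y:=0])$. The weight $\wt(\rho)$ of a finite play $\rho$ is the sum of the weights of its moves. A \emph{play} either ends in a target or is infinite, in which case its weight is $+\infty$.

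Every game comes with an initial configuration $s_0$, whose clock values may be arbitrary reals, and all plays start there. A \emph{deterministic strategy} of a player maps each finite play ending in one of that player's configurations to a move. The \emph{deterministic value} $\dVal$ is the infimum, over such strategies of \Min, of the supremum of the weights of the plays that conform to them.

We make the same standing assumptions as~\cite{MPR25}, on the reachable part of the game. First, every guard bounds all clocks by a constant $M$. Second, let $S$ be the set of configurations whose location and region~\cite{AD94} are reachable from those of $s_0$. We assume that some move is available in every non-target configuration of $S$, and that \Min{} can force a visit to a target from every configuration of $S$. Both properties depend only on regions, so it suffices to check them on reachable configurations. They imply $\dVal<+\infty$, but $\dVal=-\infty$ is allowed.

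An attractor computation on regions yields a deterministic strategy $\att$ of \Min{} and an integer $B$ with the following property: from any configuration of $S$, $\att$ reaches a target in at most $B$ steps, with a weight in $[-B,B]$. We make $\att$ Borel by always taking the midpoint of the delays that lead to the prescribed region. We take $B$ large enough that every move has its weight in $[-B,B]$.

\section{Playing measurably in WTGs}\label{sec:meas}

\subsection{Measurable strategies and their values}

A finite play is given by a sequence of transitions and a vector of delays, so the finite plays form a standard Borel space. A \emph{stochastic strategy} $\xi$ maps each finite play $\rho$ of its owner to a probability measure $\xi(\rho)$ on the available moves.

The \emph{smooth} strategies of~\cite{MPR25} are required to be Lebesgue measurable in the vector of past delays. This is not quite enough to define probabilities when delays may follow Dirac distributions. For instance, if a guard forces the first delay to be $0$, then all delay vectors lie in a null set and the requirement is void. There are two standard ways to strengthen it, and we treat both. We let $\Gamma$ stand for $\Bor$, Borel measurability, or for $\Uni$, universal measurability. Recall that a set is \emph{universally measurable} if it is measurable for the completion of every Borel probability measure.

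A map $\kappa$ from a standard Borel space to probability measures on another is a \emph{$\Gamma$-kernel} if $h\mapsto\kappa(h)(E)$ is $\Gamma$-measurable for every Borel set $E$. A \emph{$\Gamma$-strategy} is a strategy that is a $\Gamma$-kernel. We use three standard facts~\cite[Chapter~7]{BS78}. The $\Gamma$-measurable maps are closed under composition. If $\kappa$ is a $\Gamma$-kernel and $A$ is a $\Gamma$-measurable set of pairs, then $h\mapsto\kappa(h)(\{m\mid(h,m)\in A\})$ is $\Gamma$-measurable. Two $\Gamma$-strategies $\eta$ of \Min{} and $\theta$ of \Max{} induce a probability measure on plays.

As in~\cite{MPR25}, a $\Gamma$-strategy $\eta$ of \Min{} is \emph{proper} in either of the following cases.
\begin{itemize}
\item It is deterministic, and from every finite play, against every $\Gamma$-strategy of \Max, it reaches a target almost surely with a finite expected weight.
\item There are $m\in\N$ and $p>0$ such that from every finite play, against every $\Gamma$-strategy of \Max, it reaches a target within $m$ steps with probability at least $p$.
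\end{itemize}
In both cases the expected weight $\mathbb E^{\eta,\theta}$ is finite. The \emph{lower and upper stochastic values} are
\[
\lVal^\Gamma=\sup_\theta\inf_\eta\mathbb E^{\eta,\theta}
\qquad\text{and}\qquad
\uVal^\Gamma=\inf_\eta\sup_\theta\mathbb E^{\eta,\theta},
\]
where $\theta$ ranges over the $\Gamma$-strategies of \Max{} and $\eta$ over the proper $\Gamma$-strategies of \Min. Restricting both players further to deterministic strategies gives the values $\lsd^\Gamma$ and $\usd^\Gamma$. The game is \emph{$\Gamma$-determined} if $\lVal^\Gamma=\uVal^\Gamma$.

In~\cite{MPR25}, each distribution on delays must moreover consist of an absolutely continuous part and finitely many atoms. Our results hold with or without this condition. Indeed, all the strategies that we construct in WTGs are deterministic, apart from one uniform delay in Section~\ref{sec:L}.

\begin{defi}
A deterministic strategy of \Min{} is \emph{bounded} if, for every finite play, the continuations that conform to the strategy all reach a target and their weights form a bounded set. A WTG is \emph{$\Gamma$-solvable} if
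\begin{itemize}
\item for every real $c>\dVal$, \Min{} has a bounded deterministic $\Gamma$-strategy whose plays all have weight at most $c$, and
\item for every real $c<\dVal$, \Max{} has a deterministic $\Gamma$-strategy whose plays all have weight at least $c$.
\end{itemize}
\end{defi}

Bounded strategies are proper. Hence, in a $\Gamma$-solvable game,
\[
\lsd^\Gamma=\lVal^\Gamma=\dVal=\uVal^\Gamma=\usd^\Gamma .
\]
Moreover, a $\Bor$-solvable game is $\Uni$-solvable. Boundedness can always be obtained by switching to the attractor strategy.

\begin{lem}\label{lem:bounded}
Let $b,c\in\R$, and let $\sigma$ be a deterministic $\Gamma$-strategy of \Min{} whose plays all have weight at most $c$. There is a bounded deterministic $\Gamma$-strategy $\sigma'$ such that every play conforming to $\sigma'$ conforms to $\sigma$ or has weight less than $b$.
\end{lem}
\begin{proof}
Let $\sigma'$ follow $\sigma$ until some prefix of the play fails to conform to $\sigma$ or has weight below $b-B$, and follow $\att$ from then on. A play conforming to $\sigma'$ in which the switch occurs has weight less than $b$.

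To check boundedness, consider a finite play. If the switch has already occurred, the remaining weight is in $[-B,B]$. Otherwise, a continuation without a switch gives a play conforming to $\sigma$, hence a finite play of weight in $[b-B,c]$. A continuation with a switch gives a total weight in $[b-3B,b)$.
\end{proof}

\subsection{Transfinite value iteration}

For a location $\ell$, we write $\opt$ for $\inf$ if $\ell$ belongs to \Min, and for $\sup$ if it belongs to \Max. Given $V\colon S\to[-\infty,+\infty]$, a configuration $(\ell,\nu)\in S$ and an enabled transition $\delta=(\ell,g,Y,\ell')$, let
\[
\F_\delta(V)(\nu)=\opt_{t\in I(\nu,\delta)}\big[t\,\wt(\ell)+\wt(\delta)+V(\ell',(\nu+t)[Y:=0])\big].
\]
Let $\F(V)(\ell,\nu)$ be $0$ if $\ell$ is a target, and otherwise the optimum of $\F_\delta(V)(\nu)$ over the enabled transitions $\delta$ leaving $\ell$. Let $V^0$ be $0$ on targets and $+\infty$ elsewhere, let $V^{\alpha+1}=\F(V^\alpha)$, and let $V^\lambda=\inf_{\alpha<\lambda}V^\alpha$ at limit ordinals. Since $\F$ is monotone, the sequence is non-increasing, so $V^{\gamma+1}=V^\gamma$ for some least ordinal $\gamma$.

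For a finite play $\rho$ ending in $s$, write $V^\alpha(\rho)=\wt(\rho)+V^\alpha(s)$. Fix a real $c$. The \emph{rank} of $\rho$ is the least $\alpha\le\gamma$ with $V^\alpha(\rho)<c$, if there is one. We define the \emph{$c$-good} moves at $\rho$ as follows.
\begin{itemize}
\item If \Min{} is to move and $\rho$ has a rank, they are the moves leading to a finite play of smaller rank.
\item If \Max{} is to move and $V^\gamma(\rho)>c$, they are the moves that preserve this inequality.
\item In all other cases, every available move is $c$-good.
\end{itemize}

\begin{lem}\label{lem:good}
Every finite play that does not end in a target has a $c$-good move, and $\dVal=V^\gamma(s_0)$. If for every $c$ some $\Gamma$-measurable map selects a $c$-good move at each such finite play, then the game is $\Gamma$-solvable.
\end{lem}
\begin{proof}
A rank is never a limit ordinal. It is $0$ exactly when $\rho$ ends in a target with weight less than $c$. Suppose that $\rho$ has rank $\alpha+1$. By definition of $\F$, some move leads to a rank at most $\alpha$ if \Min{} is to move, and every move does if \Max{} is to move. Hence \Min{} has $c$-good moves. If $V^\gamma(s_0)<c$ and he always plays them, the rank decreases at each step, so the play ends with weight less than $c$.

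Suppose that $V^\gamma(\rho)>c$. Since $V^\gamma=\F(V^\gamma)$, some move preserves this inequality if \Max{} is to move, and every move does if \Min{} is to move. Hence \Max{} has $c$-good moves. If $V^\gamma(s_0)>c$ and she always plays them, the play is infinite or ends with weight greater than $c$.

This proves $\dVal=V^\gamma(s_0)$. The last claim follows by applying Lemma~\ref{lem:bounded} with $b=c$.
\end{proof}

\section{Two-clock games are determined}\label{sec:two}

Our first result needs no hypothesis on the weights of cycles.

\begin{thm}\label{thm:two}
Every WTG with one or two clocks is $\Bor$-solvable. In particular, for $\Gamma\in\{\Bor,\Uni\}$, its four values under $\Gamma$-strategies are equal to $\dVal$.
\end{thm}

We prove it in three steps. We first show that the transitions that reset a clock, and leave some freedom in the delay, stop contributing to the iteration after a countable stage $\beta$. We then show that $\omega$ further steps reach the fixpoint. Finally, we find good moves in a countable Borel family. Throughout, $w$ is the largest absolute weight of a location.

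\subsection{Transitions that reset a clock}

Let $\delta=(\ell,g,Y,\ell')$ be \emph{resetting}, that is, $Y\ne\emptyset$. There is a clock $x_\delta$ such that every other clock belongs to $Y$. This is the only place where we use the number of clocks. The valuation after a move $(\delta,t)$ from $\nu$ then depends only on $u=\nu(x_\delta)+t$, and we denote it by $\nu_\delta(u)$. For $u\in[0,M]$, let
\[
f^\alpha_\delta(u)=u\,\wt(\ell)+\wt(\delta)+V^\alpha(\ell',\nu_\delta(u)),
\]
where $V^\alpha$ is taken to be $+\infty$ outside $S$. Then
\begin{equation}\label{eq:reset}
\F_\delta(V^\alpha)(\nu)=-\nu(x_\delta)\,\wt(\ell)+\opt_{u\in\nu(x_\delta)+I(\nu,\delta)}f^\alpha_\delta(u).
\end{equation}

\begin{lem}\label{lem:reset}
There is a countable ordinal $\beta\ge\omega$ such that, for every resetting transition $\delta$ and every interval $J\subseteq[0,M]$ with more than one point, $\opt_Jf^\alpha_\delta$ is the same for all countable $\alpha\ge\beta$.
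\end{lem}
\begin{proof}
A non-increasing sequence of length $\omega_1$ in $[-\infty,+\infty]$ is eventually constant. The same holds for a pointwise non-increasing sequence $(h^\alpha)_{\alpha<\omega_1}$ of functions from an interval to $[-\infty,+\infty]$ that are all monotone in the same direction. Indeed, from some countable $\alpha_1$ on, the sequence is constant at every rational point. By monotonicity, it is then constant at every interior point where $h^{\alpha_1}$ is continuous. Only countably many points remain, and at each of them the sequence is eventually constant.

For each $\delta$ and each rational $r\in(0,M)$, apply this to the four monotone functions that map $u$ to the optimum of $f^\alpha_\delta$ over $[u,r]$ and $(u,r]$ (for $u<r$), and over $[r,u]$ and $[r,u)$ (for $u>r$). These are countably many sequences, so one countable $\beta$ works for all of them. Every $J$ is the union of two intervals of these forms.
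\end{proof}

\subsection{Letting time elapse}

Fix a valuation $\nu$. A \emph{segment} is a non-empty open interval $U$ of delays such that no clock of $\nu+t$ is an integer for $t\in U$. The valuations $\nu+t$ with $t\in U$ lie in a single region. A location $\ell$ is \emph{present} on $U$ if $(\ell,\nu+t)\in S$ for one, hence for all, $t\in U$.

Let $\delta=(\ell,g,Y,\ell')$ leave a present location. The interval $I(\nu,\delta)$ contains $U$ or is disjoint from it, so $\delta$ is enabled at all points $\nu+t$, $t\in U$, or at none. If it is enabled, put, for $t\in U$,
\begin{align*}
h^\alpha_\delta(t)&=t\,\wt(\ell)+\F_\delta(V^\alpha)(\nu+t)\\
&=\opt_{r\in I(\nu,\delta),\ r\ge t}\big[r\,\wt(\ell)+\wt(\delta)+V^\alpha(\ell',(\nu+r)[Y:=0])\big].
\end{align*}
The second expression shows that $h^\alpha_\delta$ is monotone on $U$, in a direction that depends only on the owner of $\ell$. It is constant if $I(\nu,\delta)\cap U=\emptyset$. Infima and suprema preserve monotonicity in a given direction. Hence, for every $\alpha$ and every present $\ell$,
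\begin{equation}\label{eq:mono}
t\mapsto t\,\wt(\ell)+V^\alpha(\ell,\nu+t)\quad\text{is monotone on }U.
\end{equation}

These functions may be discontinuous and may take the value $-\infty$. The next lemma gives a one-sided substitute for equicontinuity. We write $\varphi^\ell_n(t)=V^{\beta+n}(\ell,\nu+t)$.

\begin{lem}\label{lem:equi}
Let $t_*$ be an endpoint of a segment $U_0$, and let $\varepsilon>0$. There is a segment $U\subseteq U_0$ with endpoint $t_*$ such that, for all $n\in\N$, all present $\ell$, and all $s,t\in U$ with $s$ between $t_*$ and $t$,
\begin{equation}\label{eq:equi}
\varphi^\ell_n(s)\le\varphi^\ell_n(t)+\varepsilon+w|t-s|.
\end{equation}
\end{lem}
\begin{proof}
Consider on $U_0$ the functions $t\mapsto t\,\wt(\ell)+\varphi^\ell_0(t)$ for $\ell$ present, and the functions $h^\beta_\delta$ for the resetting transitions $\delta$ that leave a present location and satisfy $U_0\subseteq I(\nu,\delta)$. For these transitions, \eqref{eq:reset} and Lemma~\ref{lem:reset} give $h^{\beta+n}_\delta=h^\beta_\delta$ for all $n$.

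Each of these finitely many functions $h$ is monotone, and it is bounded above because $V^\beta\le B$. We claim that $h(s)\le h(t)+\varepsilon$ whenever $s$ is between $t_*$ and $t$, and $t$ is close enough to $t_*$. This is clear if $h$ is non-increasing as its argument approaches $t_*$. Otherwise $h$ increases to a limit smaller than $+\infty$. If the limit is finite, then $h$ is within $\varepsilon$ of it near $t_*$. If it is $-\infty$, then $h$ is identically $-\infty$. Choose $U$ so that the claim holds on $U$ for all these functions.

This gives~\eqref{eq:equi} for $n=0$. Assume it for $n$. For $n+1$, it is trivial at targets, and it is preserved by finite minima and maxima. So it suffices to prove, for each enabled $\delta=(\ell,g,Y,\ell')$, that $\psi(u)=\F_\delta(V^{\beta+n})(\nu+u)$ satisfies
\[
\psi(s)\le\psi(t)+\varepsilon+w|t-s|.
\]
If $I(\nu,\delta)\cap U_0=\emptyset$, or if $\delta$ is resetting, this follows from $h^{\beta+n}_\delta(s)\le h^{\beta+n}_\delta(t)+\varepsilon$.

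In the remaining case, $Y=\emptyset$ and $U_0\subseteq I(\nu,\delta)$, so $\ell'$ is present. Then $\psi(u)$ is the optimum, over $r\in I(\nu,\delta)$ with $r\ge u$, of
\[
k(u,r)=(r-u)\,\wt(\ell)+\wt(\delta)+\varphi^{\ell'}_n(r).
\]
For $r\ge\max(s,t)$ we have $k(s,r)\le k(t,r)+w|t-s|$. It remains to deal with the options that are available from only one of $s$ and $t$.

If $\ell$ belongs to \Max, we must match every option from $s$ by an option from $t$. For $s\le r<t$, the point $r$ is between $t_*$ and $t$, so the induction hypothesis gives
\[
k(s,r)\le w(r-s)+\wt(\delta)+\varphi^{\ell'}_n(t)+\varepsilon+w(t-r)=k(t,t)+\varepsilon+w(t-s).
\]
If $\ell$ belongs to \Min, we must match every option from $t$ by an option from $s$. For $t\le r<s$, the point $s$ is between $t_*$ and $r$, so
\[
k(s,s)\le\wt(\delta)+\varphi^{\ell'}_n(r)+\varepsilon+w(s-r)\le k(t,r)+\varepsilon+w(s-t).\qedhere
\]
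\end{proof}

The error $\varepsilon$ does not grow with $n$, and this lets us pass to the limit.

\begin{prop}\label{prop:closure}
The function $V^{\beta+\omega}$ is a fixpoint of $\F$. In particular, $\gamma$ is countable.
\end{prop}
\begin{proof}
Let $V=V^{\beta+\omega}$, so that $V=\inf_n\F(V^{\beta+n})$. Finite minima and maxima commute with non-increasing limits. It thus suffices to show, for every $(\ell,\nu)\in S$ and every enabled $\delta=(\ell,g,Y,\ell')$, that
\[
\F_\delta(V)(\nu)\ge\inf_n\F_\delta(V^{\beta+n})(\nu);
\]
the converse holds by monotonicity. If $\ell$ belongs to \Min, this is an exchange of infima. If $I(\nu,\delta)$ is a single point, it is immediate. If $\delta$ is resetting and $I(\nu,\delta)$ has several points, it follows from~\eqref{eq:reset} and Lemma~\ref{lem:reset}.

So assume that $\ell$ belongs to \Max{} and $Y=\emptyset$. Let $c$ be a real below the right-hand side. For each $n$, choose $t_n\in I(\nu,\delta)$ with
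\[
t_n\,\wt(\ell)+\wt(\delta)+\varphi^{\ell'}_n(t_n)>c.
\]
Restrict $n$ to an infinite set along which $(t_n)$ is constant or strictly monotone. If it is constant, letting $n\to\infty$ gives $\F_\delta(V)(\nu)\ge c$.

Otherwise, $t_n$ tends to some $t_*$ from one side. Fix $\varepsilon>0$, and take on that side a segment $U$ given by Lemma~\ref{lem:equi}, of length at most $\varepsilon$. Choose $m$ with $t_m\in U$; in particular $\ell'$ is present on $U$. For $n>m$, the point $t_n$ lies between $t_*$ and $t_m$, so
\[
t_m\,\wt(\ell)+\wt(\delta)+\varphi^{\ell'}_n(t_m)>c-(2w+1)\varepsilon.
\]
Letting $n\to\infty$ gives $\F_\delta(V)(\nu)\ge c-(2w+1)\varepsilon$, and $\varepsilon$ was arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Since $\gamma$ is countable, there is a countable set $D$ with $\mathbb Q\subseteq D\subseteq\R$ such that $\opt_Jf^\alpha_\delta=\opt_{J\cap D}f^\alpha_\delta$ for all $\alpha\le\gamma$, all resetting $\delta$, and all open intervals $J\subseteq[0,M]$ with rational endpoints. The equality then holds for all open intervals. Let
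\[
R(\nu)=\{0\}\cup\{d-\nu(x)\mid d\in D,\ x\text{ a clock}\}.
\]
This set is dense in $\R$. It contains the delays at which some clock is an integer, and thus the endpoints of every non-empty $I(\nu,\delta)$.

For $\alpha\le\gamma$, the optimum defining $\F_\delta(V^\alpha)(\nu)$ does not change if $t$ is restricted to $R(\nu)$. For resetting $\delta$, this follows from~\eqref{eq:reset} and the choice of $D$. For the other transitions, $I(\nu,\delta)$ is a finite union of segments and of points of $R(\nu)$. On each segment, by~\eqref{eq:mono}, the function to optimise is the sum of a monotone function and an affine one, so its supremum and infimum are approached on any dense subset.

The moves with a delay in $R(\nu)$ are enumerated by countably many Borel partial functions of the configuration. By induction, $V^\alpha$ is Borel for every $\alpha\le\gamma$. Hence, for each $c$, the finite plays of a given rank form a Borel set, and being a $c$-good move is a Borel condition. Since good moves are defined by strict inequalities, one of the enumerated moves is $c$-good. Selecting the first one is a Borel map, and Lemma~\ref{lem:good} concludes.
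\end{proof}

\section{Three-clock games need not be determined}\label{sec:three}

A subset of $\{0,1\}^\N$ is $\Sigma^1_k$ if it is defined by a formula with $k$ alternating quantifiers over $\{0,1\}^\N$, starting with $\exists$, followed by an arithmetical formula. Allowing a real parameter gives the projective class $\bS^1_k$, which is transferred to $\R$ by any Borel isomorphism. We refer to~\cite{Kec95,Mos09} for background.

\begin{thm}\label{thm:three}
For each $k\ge1$, one can construct a WTG $\G_k$ with three clocks, weights in $\{-1,0,1\}$, initial valuation $0$ and $\dVal=0$, such that the following hold.
\begin{enumerate}
\item $\lsd^\Bor=\lVal^\Bor=0$ and $\uVal^\Bor=\usd^\Bor=1$.
\item $\lsd^\Uni=\lVal^\Uni=0$. If some $\bS^1_k$ set of reals is not Lebesgue measurable, then $\uVal^\Uni=\usd^\Uni=1$.
\item If all $\bS^1_2$ sets of reals are Lebesgue measurable, then $\G_2$ is $\Uni$-solvable.
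\end{enumerate}
\end{thm}

If $V=L$, there is a non-measurable $\bS^1_2$ set, by a result of G\"odel. Under Martin's axiom and the negation of the continuum hypothesis, all $\bS^1_2$ sets are measurable~\cite{MS70}. Both hypotheses are consistent if ZFC is (see~\cite{Jech03}). We deduce:

\begin{cor}\label{cor:indep}
The game $\G_2$ is $\Uni$-determined if and only if all $\bS^1_2$ sets of reals are Lebesgue measurable. If ZFC is consistent, it neither proves nor refutes that $\G_2$ is $\Uni$-determined.
\end{cor}

To prove the theorem, we first analyse an abstract version of the example of the introduction. We then simulate it exactly with three clocks.

\subsection{The swap game}

Let $X=\{0,1\}^\N\setminus\{0^\omega\}$. We identify $X$ with $\N\times\{0,1\}^\N$ by reading the sequence $0^e1r$ as the pair $(e,r)$. An element of $X$ can thus stand for an integer or for a sequence.

A \emph{quantifier game} is a pair $H=(n,T)$, where $T\subseteq X^n$ is decidable: some Turing machine, given $n$ sequences from $X$ as infinite inputs, halts and tells whether they form a tuple of $T$. A \emph{position} is a tuple $p\in X^i$ with $1\le i\le n$. If $i<n$, the next element of $X$ is appended by role~I when $i$ is odd, and by role~II when $i$ is even. Role~I wins if the final tuple is in $T$. Every position has a \emph{winner}, defined by backward induction. We let $W_i\subseteq X^i$ be the set of positions whose winner is~I.

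For each $i$, we will fix in Lemma~\ref{lem:opening} a Borel set $\Omega_i\subseteq[0,1)$ and a Borel map $\pi_i\colon\Omega_i\to X^i$ with a Borel right inverse. The \emph{swap game} $\Sw(H)$ follows the pie rule of board games:
\begin{enumerate}
\item \Max{} chooses an \emph{opening} $(i,a)$, with $1\le i\le n$ and $a\in\Omega_i$;
\item \Min{} chooses one of the roles I and II, and \Max{} takes the other;
\item they play $H$ from the position $\pi_i(a)$, and the holder of the winning role wins.
\end{enumerate}
With unrestricted strategies, \Min{} wins by taking the role of the winner of $\pi_i(a)$. The $\Gamma$-strategies of $\Sw(H)$ are defined as for WTGs. We start with a classical purification argument~\cite{Aum64}.

\begin{lem}\label{lem:pure}
In $\Sw(H)$, if a $\Gamma$-strategy $\xi$ wins almost surely against a $\Gamma$-strategy $\zeta$, then so does some deterministic $\Gamma$-strategy.
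\end{lem}
\begin{proof}
Identify each set of moves with a Borel subset of $[0,1]$. The quantile function $f(h,u)=\inf\{r\mid\xi(h)([0,r])\ge u\}$ is $\Gamma$-measurable in $(h,u)$, and has law $\xi(h)$ when $u$ is uniform in $(0,1)$. Replace it by a default move wherever it is not a move. A vector $\vec u\in(0,1)^{n+1}$ defines the deterministic $\Gamma$-strategy that plays $f(h,u_j)$ at step $j$. By Fubini's theorem, the average over $\vec u$ of its probability of winning against $\zeta$ is that of $\xi$, namely~$1$. So this probability is $1$ for almost every $\vec u$.
\end{proof}

If \Max{} announces her strategy first, \Min{} can use it against her.

\begin{lem}\label{lem:steal}
Against every $\Gamma$-strategy $\theta$ of \Max{} in $\Sw(H)$, \Min{} has a $\Gamma$-strategy that wins almost surely.
\end{lem}
\begin{proof}
Consider the sequences $h=(i,a,m_{i+1},\dots,m_j)$ made of an opening and some moves of $H$; they do not record the choice of roles. For $j<n$, let $\kappa(h)$ be the distribution that $\theta$ plays after $h$ when \Max{} holds the role that is to move.

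We define the \emph{favourite} of $h$ by backward induction. If $j=n$, it is the role that has won. Otherwise, let $P$ be the role to move. The favourite is $P$ if $\kappa(h)$ gives positive probability to the moves $m$ such that $P$ is the favourite of $hm$, and it is the other role if not. By induction, the favourite is a $\Gamma$-measurable function of $h$.

\Min{} takes the role of the favourite of $(i,a)$. When he is to move and his role is the favourite, he plays $\kappa(h)$ conditioned on his role remaining the favourite. (Elsewhere he plays a default move.) When \Max{} is to move, she plays $\kappa(h)$, and \Min's role remains the favourite almost surely, by definition. So his role is almost surely the favourite at the end.
\end{proof}

If \Min{} announces his strategy first, he loses unless $H$ is measurable.

\begin{lem}\label{lem:commit}
If some $W_i$ is not $\Gamma$-measurable, then against every $\Gamma$-strategy $\eta$ of \Min{} in $\Sw(H)$, \Max{} has a $\Gamma$-strategy that wins almost surely.
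\end{lem}
\begin{proof}
Suppose that no $\Gamma$-strategy of \Max{} wins almost surely against $\eta$. We prove two claims by downward induction on $i$. First, $W_i$ is $\Gamma$-measurable. Second, for $i<n$, there is a $\Gamma$-kernel $\lambda_i$ from $X^i$ to $X$ such that, whenever the role to move at $p$ is the winner of $p$, it is the winner of $pm$ for $\lambda_i(p)$-almost every $m$. For $i=n$, the set $W_n=T$ is Borel.

Let $i<n$, and let $P$ be the role to move at positions of length $i$. For $p\in X^i$, let $E_p$ be the set of $m$ such that $P$ is the winner of $pm$. Let $a_p$ be the image of $p$ by the Borel right inverse of $\pi_i$. Let $\kappa(p)$ be the distribution of the move that $\eta$ plays at $p$ after the opening $(i,a_p)$ and the choice of role $P$. We show that
\[
E_p\ne\emptyset\iff\kappa(p)(E_p)>0.
\]
Suppose instead that $m\in E_p$ and $\kappa(p)(E_p)=0$. Let \Max{} open with $(i,a_p)$, play $m$ if she is given role $P$, and use the kernels $\lambda_{i+1},\dots,\lambda_{n-1}$ afterwards. Whichever role \Min{} chooses, her role is almost surely the winner of the position of length $i+1$. The moves of \Min{} cannot change this, and her own moves almost surely do not. So she wins almost surely, a contradiction.

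Now $P$ is the winner of $p$ exactly when $E_p\ne\emptyset$, and $p\mapsto\kappa(p)(E_p)$ is $\Gamma$-measurable because $W_{i+1}$ is. Hence $W_i$ is $\Gamma$-measurable. We let $\lambda_i(p)$ be $\kappa(p)$ conditioned on $E_p$ if $E_p\ne\emptyset$, and $\kappa(p)$ otherwise.
\end{proof}

\subsection{Exact computation with three clocks}

We use clocks $x,y,z$, and write valuations in this order. Every guard implicitly bounds all three by $2$. Weights that are not mentioned are $0$. The valuation $(a,0,0)$ represents a \emph{register} with content $a\in[0,1)$. We write $a\oplus t$ for $a+t$ modulo $1$. We say that \Min{} \emph{wins} a play if its weight is at most $0$, and that \Max{} \emph{wins} it if its weight is at least $1$, possibly $+\infty$.

\paragraph{Choices}
A \emph{choice} is a location that is entered with $z=0$ and whose transitions all require $z=0$. Every choice of \Min{} has an additional transition of weight $1$ to the target. Taking it is called \emph{resigning}.

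\paragraph{Turns}
For a clock $u$, the gadget $\Turn(u)$ is a location of \Min. For each non-empty $Z\subseteq\{x,y,z\}$, it has a transition with guard $\bigwedge_{v\in Z}v=1\wedge\bigwedge_{v\notin Z}v<1$ that resets $Z$. This transition is a self-loop if $u\notin Z$, and exits the gadget otherwise. From a valuation in $[0,1)^3$, exactly one move is available. If the gadget is entered with $\nu\in[0,1)^3$, it is left after at most three moves and a total delay $1-\nu(u)$, with the valuation $\nu-\nu(u)$ modulo $1$. In particular, if $\nu(z)=0$, then $\Turn(u)$ followed by $\Turn(z)$ restores $\nu$.

\paragraph{Offers}
An \emph{offer} of a player is a location of that player, entered with $(a,0,0)$. It has two transitions, both resetting $z$, with guards $z<1\wedge x<1$ and $z<1\wedge x\ge1$. The player thus picks any delay $t\in[0,1)$, and the transition taken records the carry $b=\lfloor a+t\rfloor$. If $b=1$, we continue with a copy of $\Turn(x)$ in which $x$ is compared with $2$ instead of $1$, and then with $\Turn(z)$. In both cases the valuation becomes $(a\oplus t,t,0)$.

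From there, we can return to a register in two ways. To \emph{keep the sum}, we reset $y$ without delay and obtain $(a\oplus t,0,0)$. To \emph{keep the offer}, we perform $\Turn(y)$ with an additional reset of $x$ on exit, then $\Turn(z)$ with an additional reset of $y$ on exit, and obtain $(t,0,0)$.

\paragraph{Doubling}
This gadget is an offer of \Max{} followed, for each carry $b$, by a choice of \Min. He may keep the sum and continue, the gadget then having output the digit $b$. He may also move to an \emph{audit}, which is another choice of \Min, where he can resign or follow one of two cycles that lead back to it.

The first cycle performs the pair $\Turn(y),\Turn(z)$ twice and the pair $\Turn(x),\Turn(z)$ once. Its two copies of $\Turn(y)$ have weight $-1$, its copy of $\Turn(x)$ has weight $1$, and its first transition has weight $1-b$. It restores the valuation $(a\oplus t,t,0)$, and since $a\oplus t=a+t-b$, its weight is
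\[
-2(1-t)+(1-a-t+b)+(1-b)=t-a.
\]
The second cycle has the opposite weights, and weighs $a-t$.

Call the offer \emph{honest} if $t=a$. The sum is then $2a$ modulo $1$, the digit is $\lfloor2a\rfloor$, and an audit is won by \Max. If $t\ne a$, then \Min{} wins by following the negative cycle $\lceil1/|t-a|\rceil$ times and resigning.

\medskip
A \emph{module} is a finite assembly of these gadgets, with an entry location, in which every cycle other than the self-loops of turns visits a choice of \Min. In a module, no reachable configuration is deadlocked and \Min{} can always force the target. Outside audits and resignations, all weights are $0$.

\begin{defi}
A Borel set $K\subseteq[0,1)$ is \emph{checkable} if there are a module and a deterministic strategy for each player, Borel jointly in $a$ and in the finite play, with the following property. When the module is entered with register $a$, the strategy of \Min{} wins every play if $a\in K$, and the strategy of \Max{} wins every play if $a\notin K$.
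\end{defi}

Checkable sets let us restrict offers.
\begin{itemize}
\item Let $K$ and $K'$ have checkable complements. An offer of \Max{} \emph{restricted by $(K,K')$} is followed by a choice of \Min. He may \emph{object}, either by keeping the offer and checking $[0,1)\setminus K$, or by keeping the sum and checking $[0,1)\setminus K'$. Otherwise the game goes on, with the sum or with the offer as specified. The offer is \emph{legal} if $t\in K$ and $a\oplus t\in K'$. We omit $K'$ when it is $[0,1)$.
\item Let $K$ be checkable. An offer of \Min{} \emph{restricted by $K$} is followed by a choice of \Max. She may object, by keeping the offer and checking $K$. Otherwise the game goes on with the sum. The offer is legal if $t\in K$.
\end{itemize}
In both cases, a player can win by objecting to an illegal offer, and loses by objecting to a legal one.

Only one number survives each offer, so we store several sequences in its digits. The \emph{expansion} of $a\in[0,1)$ is its binary expansion $a=\sum_{p\ge1}a_p2^{-p}$ that has infinitely many zeros. Fix integers $q\ge n\ge1$, and let $N=2q+1$. For $1\le j\le N$, \emph{track} $j$ of $a$ is the sequence $a_j,a_{j+N},a_{j+2N},\dots$ For a set $J$ of tracks, let $C_J$ be the set of numbers whose digits $1$ all lie on tracks in $J$. If $J$ and $J'$ are disjoint and some track is in neither, then adding $a\in C_J$ and $t\in C_{J'}$ superposes their expansions.

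We call $K$ \emph{prefix-regular} if, for some finite automaton, $K$ is the set of numbers whose expansion has an accepted prefix. The complement of $C_J$ is an example.

We consider deterministic Turing machines with a single one-way infinite tape, whose cells initially hold the successive bits of $n$ input sequences. Such a machine \emph{fits in $q$ bits} if the content of a cell, including the state when the head is there, is coded in $\{0,1\}^q$, with the initial content $(b_1,\dots,b_n)$ coded by $(b_1,\dots,b_n,0,\dots,0)$. Every machine fits when $q$ is large enough.

\begin{lem}\label{lem:check}
The following sets are checkable:
\begin{enumerate}
\item $\{0\}$, $(0,1)$, prefix-regular sets, and finite unions and intersections of checkable sets;
\item $C_J$, if at least two tracks are not in $J$;
\item for a machine that fits in $q$ bits, the set of $a\in C_{\{1,\dots,n\}}$ such that the machine halts on the first $n$ tracks of $a$.
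\end{enumerate}
\end{lem}
\begin{proof}
All the strategies described below are Borel, as they only test Borel conditions and search for least integers.

(1) For $\{0\}$ and $(0,1)$, take a choice of \Min{} with a transition to the target guarded by $x=0$, respectively $x>0$. Unions are choices of \Min, and intersections are choices of \Max. For a prefix-regular set, take a deterministic automaton. Replace each accepting state by the target, and each other state by a doubling gadget whose output digit selects the next state. Honest offers output the expansion of $a$. If some prefix is accepted, \Min{} wins by accepting honest offers and auditing the first dishonest one. Otherwise, \Max{} wins by being honest.

(2) \Max{} chooses a track $j\notin J$ and makes an offer restricted by $C_{\{j\}}\setminus\{0\}$, a set whose complement is checkable by~(1). We keep the sum, and check the prefix-regular property that there is a $1$ outside the tracks of $J$ and the first such $1$ is on track $j$.

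If $a\in C_J$ and the offer is legal, the two expansions are superposed and the property holds, so \Min{} wins. If $a\notin C_J$, let $p$ be the position of its first $1$ outside $J$. \Max{} chooses a track $j\notin J$ that does not contain $p$. She offers $2^{-p'}$, where $p'$ is on track $j$ and is large enough that $a$ and $a+2^{-p'}$ have the same first $p$ digits. This is possible because the numbers with given first $p$ digits form an interval that is open on the right. The offer is legal and the property fails.

(3) \Max{} first chooses between checking $C_{\{1,\dots,n\}}$ and the simulation below, so we may assume that $a$ is in this set. Call the tracks $1,\dots,q$ and $q+1,\dots,2q$ the two \emph{banks}. A bank holds a sequence over $\{0,1\}^q$, that is, a tape. Initially the first bank holds the input and all other tracks are zero.

Let $\Phi$ be a map on tapes that is \emph{local}: the new content of a cell depends only on the contents of this cell and its neighbours, and on whether it is the first cell. To apply $\Phi$, \Max{} makes an offer restricted by $(K,K')$, where $K=C_J$ for the set $J$ of tracks of the unused bank, and $K'$ is the set of numbers in which that bank is the image under $\Phi$ of the current bank. A violation of either condition shows in a window of bounded length, so both complements are prefix-regular. Since track $N$ is unused, exactly one offer is legal: the number that holds the new tape in the unused bank and is zero elsewhere. We keep the offer, and the banks exchange roles.

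Placing the head on the first cell in the initial state is a local map, and so is one step of the machine, with halted configurations left unchanged. The module applies the former map once, and then the latter in a loop. Before each step, \Min{} may choose to check the prefix-regular property that some cell of the current bank holds the halting state. If the machine halts, he wins by objecting to the first illegal offer or by waiting until it has halted. If it does not, \Max{} wins by making legal offers.
\end{proof}

\subsection{Simulating the swap game}

Let $H=(n,T)$ be a quantifier game. Take two machines which, on inputs from $X^n$, halt exactly on $T$ and on $X^n\setminus T$ respectively. Choose $q\ge n$ such that both fit in $q$ bits. A position $p=(m_1,\dots,m_i)$ is coded by the number $\langle p\rangle\in C_{\{1,\dots,i\}}$ whose track $j$ is $m_j$ for $j\le i$. Let $P_i=\{\langle p\rangle\mid p\in X^i\}$, and let $D_i$ be the set of numbers whose first $i$ tracks contain only ones.

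The complement of $D_i$ is prefix-regular. The complement of $P_i$ is the union of the complement of $C_{\{1,\dots,i\}}$ and of the sets $C_{\{1,\dots,i\}\setminus\{j\}}$ for $j\le i$. Both are thus checkable. An offer restricted by $(D_i,P_i)$ extracts a position from an arbitrary register content, as follows.

\begin{lem}\label{lem:opening}
For each $a\in[0,1)$, at most one $t\in D_i$ satisfies $a\oplus t\in P_i$. Let $\Omega_i$ be the set of $a$ for which there is one, and define $\pi_i(a)$ by $\langle\pi_i(a)\rangle=a\oplus t$. Then $\Omega_i$ and $\pi_i$ are Borel, and $\pi_i$ has a Borel right inverse. For Lebesgue-almost every $a$, we have $a\in\Omega_i$ and $\pi_i(a)$ consists of the first $i$ tracks of $a$.
\end{lem}
\begin{proof}
Exactly one binary sequence $\hat a$ with infinitely many ones has a value congruent to $a$ modulo $1$. Suppose that $t\in D_i$ and $v=a\oplus t\in P_i$. Complementing the expansion of $t$ gives a sequence of value $1-t$ with infinitely many ones, none of them on the first $i$ tracks. Superposing it with the expansion of $v$ gives a sequence of value $v+1-t$, which must be $\hat a$. So $v$ is obtained from $\hat a$ by erasing all tracks but the first $i$, and $t$ is determined.

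Reading this argument backwards, $a\in\Omega_i$ if and only if $\hat a$ has a $1$ on each of the first $i$ tracks and infinitely many ones outside them. This gives the Borel claims. It also gives the last claim, since $\hat a$ is the expansion of $a$ unless $a$ is dyadic. For a fixed $t\in D_i$, the map sending $p$ to $\langle p\rangle-t$ modulo $1$ is a right inverse.
\end{proof}

The WTG $\G(H)$ starts in a location of \Max{} with valuation $0$, and proceeds as follows.
\begin{enumerate}
\item For each $i\in\{1,\dots,n\}$ there is a transition with guard $x<1$ that resets $y$ and $z$. So \Max{} chooses $i$ and, by her delay, the register content $a$.
\item This transition leads to a choice of \Min{} between the roles I and II. The locations remember $i$ and the roles from then on.
\item \Max{} makes an offer restricted by $(D_i,P_i)$, and we keep the sum.
\item For $j=i+1,\dots,n$, the player whose role is to append the $j$th element makes an offer restricted by $C_{\{j\}}\setminus\{0\}$, and we keep the sum. This set and its complement are checkable by Lemma~\ref{lem:check}.
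\item The \emph{final check} is that of Lemma~\ref{lem:check}(3), for the machine that halts when \Min's role has won.
\end{enumerate}
This game has three clocks and weights in $\{-1,0,1\}$, and it satisfies the assumptions of Section~\ref{sec:wtg}.

Before the final check, a player \emph{deviates} by choosing $a\notin\Omega_i$, making an illegal offer, objecting, or resigning. A finite play without a deviation is \emph{faithful}. The faithful plays that end at the entry of the final check are in Borel bijection with the plays of $\Sw(H)$, and the register then holds the code of the final position. Likewise, each history of $\Sw(H)$ corresponds to the faithful play after which the next opening, role or element of $X$ is chosen. All other faithful moves are uniquely determined by the past.

After the first deviation, the opponent of the deviating player has a Borel strategy that wins every play. For $a\notin\Omega_i$ this holds because \Max{} has no legal offer in step~3, and the other cases were seen above. At the final check, the winner of the corresponding play of $\Sw(H)$ has such a strategy.

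The \emph{lift} of a strategy $\xi$ of $\Sw(H)$ plays faithfully according to $\xi$. It switches to the winning Borel strategy if the opponent deviates first, or if the final check is reached in its favour. In all remaining cases it follows a fixed deterministic Borel strategy, which is $\att$ for \Min. Lifting preserves determinism and $\Gamma$-measurability. All plays conforming to the lift of a strategy of \Min{} have weight at most $B$.

\begin{lem}\label{lem:transfer}
\begin{enumerate}
\item If a deterministic strategy wins every play of $\Sw(H)$, then its lift wins every play of $\G(H)$.
\item For every $\Gamma$-strategy $\zeta$ of a player in $\G(H)$, there is a $\Gamma$-strategy $\zeta^\circ$ of the same player in $\Sw(H)$ with the following property. If a $\Gamma$-strategy $\xi$ wins almost surely against $\zeta^\circ$, then its lift wins almost surely against $\zeta$.
\end{enumerate}
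\end{lem}
\begin{proof}
A lift never deviates first. So it can only fail to win if the play is faithful up to the final check and the corresponding play of $\Sw(H)$ is lost. This proves~(1).

For~(2), let $\zeta^\circ$ play, after each history, the distribution that $\zeta$ plays after the corresponding faithful play, with every deviating move replaced by a fixed default move of $\Sw(H)$. Consider a Borel set $E$ of histories of a given length. The probability of a faithful play corresponding to a history in $E$, under $\zeta$ and the lift of $\xi$, is at most the probability of $E$ under $\zeta^\circ$ and $\xi$. This follows by induction on the length: at each choice of $\Sw(H)$, the faithful part of the distribution played in $\G(H)$ is dominated by the one played in $\Sw(H)$, and the uniquely determined faithful moves in between contribute factors at most $1$. Apply this to the complete plays lost by $\xi$.
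\end{proof}

\begin{prop}\label{prop:values}
In $\G(H)$ we have $\dVal=\lsd^\Gamma=\lVal^\Gamma=0$. If some $W_i$ is not $\Gamma$-measurable, then $\uVal^\Gamma=\usd^\Gamma=1$.
\end{prop}
\begin{proof}
Any deterministic Borel strategy of \Max{} that is honest in all doubling gadgets produces only the weights $0$, $1$ and $+\infty$. So $\dVal$ and both lower values are at least $0$. Since \Min{} wins $\Sw(H)$, Lemma~\ref{lem:transfer}(1) gives $\dVal=0$.

Let $\theta$ be a $\Gamma$-strategy of \Max{} in $\G(H)$. By Lemmas~\ref{lem:steal} and~\ref{lem:pure}, some deterministic $\Gamma$-strategy wins almost surely against $\theta^\circ$. Its lift $\sigma$ wins almost surely against $\theta$. Let $\sigma'$ be given by Lemma~\ref{lem:bounded} for $b=0$. A play of positive weight that conforms to $\sigma'$ also conforms to $\sigma$, and against $\theta$ the two strategies induce the same measure on the plays that conform to both. Hence $\mathbb E^{\sigma',\theta}\le0$. As $\sigma'$ is deterministic and proper, both lower values are $0$.

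\Min{} can resign at once, so both upper values are at most $1$. Suppose that some $W_i$ is not $\Gamma$-measurable, and let $\eta$ be a proper $\Gamma$-strategy. By Lemmas~\ref{lem:commit} and~\ref{lem:pure}, some deterministic $\Gamma$-strategy of \Max{} wins almost surely against $\eta^\circ$. Its lift $\tau$ is deterministic and satisfies $\mathbb E^{\eta,\tau}\ge1$. So both upper values are $1$.
\end{proof}

It remains to choose the quantifier games.

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Let $A_k\subseteq\N\times\{0,1\}^\N=X$ be a universal $\Sigma^1_k$ set: it is $\Sigma^1_k$, and every $\Sigma^1_k$ subset of $\{0,1\}^\N$ is $\{r\mid(e,r)\in A_k\}$ for some $e$. Write its definition in prenex form, with $k$ alternating quantifiers over sequences, then quantifiers over integers, then a decidable formula. Insert dummy integer quantifiers so that all quantifiers alternate, and let each quantifier range over $X$ by ignoring one component. This is a quantifier game $H_k$ with $W_1=A_k$, in which $W_i$ is Borel for $i>k$. We let $\G_k=\G(H_k)$.

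Every $\bS^1_k$ subset of $\{0,1\}^\N$ is a continuous preimage of $A_k$: interleave the argument with the parameter. So $A_k$ is not Borel, and if $A_k$ is universally measurable, then so are all $\bS^1_k$ sets. Items~(1) and~(2) now follow from Proposition~\ref{prop:values}.

For~(3), assume that all $\bS^1_2$ sets are Lebesgue measurable. Every atomless Borel probability measure on a standard Borel space is the image of Lebesgue measure on $[0,1]$ by a Borel isomorphism~\cite[17.41]{Kec95}. Hence all $\bS^1_2$ sets are universally measurable.

In $H_2$, the set $W_2$ is co-analytic and $W_i$ is Borel for $i\ge3$. So, for each $i<n$, the set of pairs $(p,m)\in X^i\times X$ such that the role to move at $p$ is the winner of $pm$ is $\bS^1_2$. By the Novikov--Kond\^o theorem~\cite[4E.4]{Mos09}, every $\bS^1_2$ relation contains a $\bS^1_2$ graph of a function with the same domain. The preimages of Borel sets under such a function are $\bS^1_2$, hence universally measurable. All the $W_i$ are universally measurable too. Thus \Min{} has a deterministic $\Uni$-strategy that takes the winner's role and wins every play of $\Sw(H_2)$. By Lemmas~\ref{lem:transfer}(1) and~\ref{lem:bounded}, he has a bounded deterministic $\Uni$-strategy in $\G_2$ whose plays have weight at most $0$. \Max{} guarantees at least $0$ by being honest, so $\G_2$ is $\Uni$-solvable.
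\end{proof}

\section{The consistency strength of determinacy}\label{sec:strength}

We now ask whether one may consistently assume that all WTGs, with any number of clocks, have a stochastic value. The answer is positive exactly if inaccessible cardinals are consistent.

\begin{thm}\label{thm:strength}
The extensions of ZFC by each of the following statements are equiconsistent:
\begin{enumerate}
\item there is an inaccessible cardinal;
\item every WTG is $\Uni$-solvable;
\item every WTG is $\Uni$-determined;
\item the three-clock game $\G_3$ is $\Uni$-determined.
\end{enumerate}
\end{thm}

We rely on two classical results.

\begin{thm}[Solovay {\cite[Theorems~1(5) and~2]{Sol70}}]\label{thm:solovay}
If ZFC is consistent with an inaccessible cardinal, then it is consistent with the continuum hypothesis together with the following statement. For every $A\subseteq\R\times\R$ that is definable from a countable sequence of ordinals and has all its vertical sections non-empty, there is a Borel function $f$ such that $(r,f(r))\in A$ for Lebesgue-almost every $r$.
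\end{thm}

\begin{thm}[Shelah \cite{She84}]\label{thm:shelah}
If all $\bS^1_3$ sets of reals are Lebesgue measurable, then $\omega_1$ is an inaccessible cardinal in $L$.
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:strength}]
In ZFC, (2) implies (3), which implies (4). If (4) holds, all $\bS^1_3$ sets are measurable by Theorem~\ref{thm:three}(2), so $L$ satisfies~(1) by Theorem~\ref{thm:shelah}. It remains to derive~(2) from the two statements whose consistency is given by Theorem~\ref{thm:solovay}.

Fix a WTG and a real $c$. Let $\mathcal P$ be the space of finite plays that do not end in a target. The relation ``$m$ is a $c$-good move at $\rho$'' is defined by a transfinite recursion whose only parameters are the game, its initial valuation and $c$. It is thus definable from a real. By Lemma~\ref{lem:good}, its sections are non-empty.

Let $\mu$ be a Borel probability measure on $\mathcal P$. We claim that there are a Borel set $E_\mu$ with $\mu(E_\mu)=1$ and a Borel map $f_\mu$ that selects a $c$-good move at each point of $E_\mu$. At the countably many atoms of $\mu$, we choose good moves arbitrarily. The atomless part of $\mu$, if it is non-zero, is up to normalisation the image of Lebesgue measure on $[0,1]$ by a Borel isomorphism. This isomorphism is coded by a real, and moves can be coded by reals in a Borel way. So the transported relation is still definable from a real, and Theorem~\ref{thm:solovay} provides the selection almost everywhere.

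We glue these selections by a standard use of the continuum hypothesis. Enumerate the Borel probability measures on $\mathcal P$ as $(\mu_\alpha)_{\alpha<\omega_1}$. Let $f(\rho)=f_{\mu_\alpha}(\rho)$ for the least $\alpha$ such that $\rho\in E_{\mu_\alpha}$; there is one, because the Dirac measure at $\rho$ is listed. Then $f$ selects a $c$-good move everywhere. On $E_{\mu_\alpha}$, it is assembled from countably many Borel maps on Borel pieces, so it is $\mu_\alpha$-measurable. Hence $f$ is universally measurable, and Lemma~\ref{lem:good} shows that the game is $\Uni$-solvable.
\end{proof}

\section{Randomisation can be stronger than memory}\label{sec:L}

In divergent games, a player who has memory gains nothing from randomisation~\cite{MPR25}. By Theorem~\ref{thm:two}, the same is true with two clocks. With three clocks it cannot be proved in ZFC (if ZFC is consistent), even for games that are $\Uni$-determined.

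\begin{thm}\label{thm:useful}
Assume $V=L$. There is a three-clock WTG in which
\[
\dVal=0\qquad\text{and}\qquad\lVal^\Uni=\uVal^\Uni=1.
\]
No deterministic strategy of \Max, measurable or not, guarantees more than $0$. She guarantees $1$ against all proper $\Uni$-strategies by drawing her first delay uniformly and then playing deterministically.
\end{thm}

We use a classical non-measurable set. If $V=L$, there is a well-order of $\{0,1\}^\N$ such that both it and its complement are $\Sigma^1_2$ (see~\cite{Jech03}). For a sequence $r$, let $r^*$ be the least sequence that differs from $r$ in finitely many places. Let $Q_0$ and $Q_1$ be the sets of $r$ for which the number of these places is even and odd respectively. Only quantifiers over integers have been added, so $Q_0$ and $Q_1$ are $\Sigma^1_2$. Flipping one digit exchanges them. For the coin-tossing measure, a measurable set of positive measure meets its image under the flip of any sufficiently late digit. So neither $Q_0$ nor $Q_1$ contains such a set.

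For $a\in\Omega_1$, write $\pi_1(a)=(e(a),r(a))$. By Lemma~\ref{lem:opening}, the Borel map $a\mapsto r(a)$ sends Lebesgue measure to the coin-tossing measure. The image of a Borel set of positive measure is analytic, hence measurable, and has positive measure. Therefore
\begin{equation}\label{eq:inner}
\text{every Lebesgue measurable subset of }\{a\in\Omega_1\mid r(a)\in Q_b\}\text{ is null}\qquad(b=0,1).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:useful}]
Write $Q_b=\{r\mid\exists r'\,\psi_b(r,r')\}$, where $\psi_b$ consists of one universal quantifier over sequences followed by an arithmetical formula. As in the proof of Theorem~\ref{thm:three}, there is a quantifier game $H$ in which
\[
W_2=\{((e,r),(e',r'))\mid\psi_{e'\bmod2}(r,r')\}
\]
and $W_i$ is Borel for $i\ge3$. Since $Q_0\cup Q_1=\{0,1\}^\N$, we have $W_1=X$. Consider the variants of $\Sw(H)$ and $\G(H)$ in which \Max{} must open with $i=1$ and \Min{} cannot take role~II. Lemma~\ref{lem:transfer} holds for them with the same proof. As in Proposition~\ref{prop:values}, $\dVal=0$ and $\uVal^\Uni\le1$.

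Against a deterministic strategy of \Max, there is a conforming play of weight at most $0$, and \Min{} can follow this one play with a bounded Borel strategy. So no such strategy guarantees more than $0$.

By the Jankov--von Neumann theorem~\cite[18.1]{Kec95}, every Borel relation has a universally measurable selection on its projection. So role~II has a deterministic $\Uni$-strategy that wins from every position of $X^2\setminus W_2$. Let $\xi$ be the strategy of \Max{} that opens with a uniform $a$ and then plays this strategy.

Let $\eta$ be a $\Uni$-strategy of \Min{} in the WTG. For $b\in\{0,1\}$, consider the set of $a\in\Omega_1$ after which $\eta^\circ$ plays, with positive probability, a pair $(e',r')$ with $e'\equiv b\pmod2$ and $\psi_b(r(a),r')$. This set is universally measurable, and all its elements satisfy $r(a)\in Q_b$. It is null by~\eqref{eq:inner}. So the position of length $2$ is almost surely outside $W_2$, and $\xi$ wins almost surely against $\eta^\circ$. The lift of $\xi$ thus wins almost surely against every $\eta$, which gives $\lVal^\Uni\ge1$.
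\end{proof}

The same set settles the question of~\cite{MPR25} in its original form. Let $\lsd$ and $\usd$ be the values for deterministic strategies that are only required to be Lebesgue measurable in the past delays, those of \Min{} being proper. All we use about properness is that bounded strategies are proper.

\begin{prop}\label{prop:lebesgue}
In every WTG with one or two clocks, $\lsd=\usd=\dVal$. In $\G_2$ we have $\lsd=0$. Moreover, $\usd=0$ if all $\bS^1_2$ sets are Lebesgue measurable, and $\usd=1$ if $V=L$.
\end{prop}
\begin{proof}
Universally measurable strategies are Lebesgue measurable. So $\lsd=\usd=\dVal$ in every $\Uni$-solvable game, and Theorems~\ref{thm:two} and~\ref{thm:three}(3) apply. In $\G_2$, \Max{} guarantees $0$ by being honest, and against each of her deterministic strategies \Min{} can follow one winning play. Hence $\lsd=0$.

Assume $V=L$, and let $e$ satisfy $Q_0=\{r\mid(e,r)\in A_2\}$. Let $\sigma$ be a Lebesgue measurable deterministic strategy of \Min. After the opening $(1,a)$, the only past delay is $a$, so the first decision of $\sigma$ is a Lebesgue measurable function of $a$. The set $\{a\in\Omega_1\mid e(a)=e\}$ has positive measure, and on it the winner of $\pi_1(a)$ is~I exactly when $r(a)\in Q_0$. By~\eqref{eq:inner}, there is an $a$ in this set at which $\sigma$ resigns or takes the losing role. If \Max{} opens with this $a$ and follows the lift of a winning strategy for her role, the play has weight at least $1$. She can follow this one play with a Borel strategy. Hence $\usd\ge1$, and equality holds because \Min{} can resign.
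\end{proof}

\section{Discussion}

With one or two clocks, the stochastic value proposed in~\cite{MPR25} always exists and coincides with the deterministic value, although that value cannot be computed with two clocks. From three clocks on, it need not exist under Borel strategies, and ZFC cannot prove that it exists under universally measurable ones. The divergence hypothesis of~\cite{MPR25} can therefore not simply be dropped. The games $\G_k$ also have a consequence for synthesis: their deterministic value is $0$, yet no Borel controller guarantees less than $1$, whatever memory and randomness it uses.

Several questions are not addressed here. Our three-clock games use negative weights and strict guards, and we make no claim about games with three or more clocks that lack one of these features. The determinacy of all WTGs under universally measurable strategies implies that all projective sets are Lebesgue measurable, by Theorem~\ref{thm:three}(2), but we do not know whether the converse holds. Finally, Proposition~\ref{prop:closure} gives no explicit bound on the countable ordinal at which two-clock value iteration stops. Such a bound would limit the complexity of almost optimal strategies.

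\end{document}
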